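# How Many Ensemble Members Must Interact? A Square-Root Law for $f$-Divergence Diversity Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of $M$ models can be fitted to a Bayesian posterior by minimizing an $f$-divergence between the posterior and a mixture of $M$ kernels. This objective couples all members, whereas common diversity penalties couple them in pairs. This paper asks how accurately the objective can be reproduced by a sum of arbitrary terms, each involving at most $k$ members. We show that the answer is governed by $k^2/M$. Except for polynomial divergences such as $\chi^2$, no $f$-divergence can be approximated with vanishing error unless $k^2/M\to\infty$. Conversely, every bounded $f$-divergence can be approximated with error $O(M/k^2)$, and total variation attains this rate. For the reverse KL divergence, the optimal error is $(\tfrac12+o(1))\log(M/k^2)$ nats when $k\ll\sqrt M$, and accuracy $\varepsilon$ requires groups of $\Theta(\sqrt{M\log(1/\varepsilon)})$ members. These lower bounds already hold for Gaussian kernels on the line. The matching upper bounds hold for all kernels and use only the divergences of small sub-ensembles.

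## 1 Introduction

Ensembles are a standard tool for estimating predictive uncertainty, and their usefulness depends on the members being different. Training objectives therefore often combine a loss for each member with a penalty for each pair of similar members.

Tiulpin & Blaschko (2022) derive diversity from a Bayesian objective instead. They place a kernel at each member and minimize an $f$-divergence between the resulting mixture and the posterior. They show that this objective is supermodular and optimize it greedily, which leads to a log-sum-exp repulsion term. They set aside the sum of pairwise squared distances on computational grounds.

Their comparison raises a question about expressiveness. Could a better pairwise penalty reproduce the $f$-divergence? If pairs are too few, would triples suffice, or groups of $\log M$ members? Supermodularity does not decide this, because it fixes only the sign of second differences.

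**Summary of the contributions.** We allow arbitrary terms on groups of $k$ members, chosen with full knowledge of the posterior, and study the smallest achievable uniform error.

1. We prove that every non-polynomial $f$-divergence needs groups of size $\Omega(\sqrt{M\log(1/\varepsilon)})$ to reach a small error $\varepsilon\ge e^{-M}$.
2. We prove that groups of size $O(\sqrt{M/\varepsilon})$ suffice for every bounded $f$-divergence. Hellinger distance and total variation attain the two extremes.
3. For the reverse KL divergence, on which the algorithm of Tiulpin & Blaschko is based, we give matching bounds on both sides of $k=\sqrt M$. Below this threshold we identify the leading constant.

## 2 Preliminaries

### 2.1 Problem statement

Let $f$ be convex on $(0,\infty)$ with $f(1)=0$, and put $\phi(x)=xf(1/x)$ and $\phi(0)=\phi(0+)$. Then $\phi$ is convex, and
$$D_f(p\|q)=\int f(p/q)\,q=\int\phi(q/p)\,p .$$
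The reverse KL divergence $\int q\log(q/p)$ has $\phi(x)=x\log x$. Logarithms are natural.

An *instance* consists of a posterior density $p>0$ and a ground set $V$ indexing probability densities $K_z$ with $D_f(p\|K_z)<\infty$. An ensemble is a tuple $Z=(z_1,\dots,z_M)\in V^M$. We write $K_i=K_{z_i}$ and
$$D(Z)=D_f\Big(p\,\Big\|\,\frac1M\sum_{i=1}^MK_i\Big).$$

**Definition 1 (Order of an objective).** For $1\le k\le M$, a function $T:V^M\to\mathbb R$ has *order $k$* if
$$T(Z)=\sum_{A\subseteq[M],\ |A|\le k}T_A\big((z_i)_{i\in A}\big)$$
for some real functions $T_A$.

A sum of individual losses has order 1. Adding any sum of pairwise penalties gives order 2.

**Definition 2 (Approximation error).**
$$\mathcal E_f(M,k)=\sup_{\text{instances}}\ \inf_{T\text{ of order }k}\ \sup_{Z\in V^M}|T(Z)-D(Z)| .$$
We write $\mathcal E^{\mathcal N}_f(M,k)$ for the supremum over instances with finitely many unit-variance Gaussian kernels on $\mathbb R$, where $p$ is a mixture of these kernels.

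Clearly $\mathcal E_f^{\mathcal N}\le\mathcal E_f$, and both are nonincreasing in $k$. The letters $c,C$ denote positive absolute constants, and subscripts indicate further dependence.

### 2.2 A combinatorial view of low-order objectives

Our lower bounds count how many members cover each point.

**Definition 3 (Balanced measure).** A nonzero signed measure $\sigma$ on $\{0,\dots,M\}$ is *$k$-balanced* if $\langle\sigma,P\rangle:=\sum_j\sigma(j)P(j)=0$ for every polynomial $P$ of degree at most $k$.

**Proposition 1.** Let $\phi(0)<\infty$ and $h>0$, and let $\sigma$ be $k$-balanced with rational values. There are a posterior $p$ on a finite space and two ensembles $Z,Z'$ with the following properties.

- For every $A$ with $|A|\le k$, some $p$-preserving permutation of the space maps $(K_i)_{i\in A}$ to $(K_i')_{i\in A}$.
- Their divergences differ by
$$D(Z)-D(Z')=\frac{2\langle\sigma,\phi(h\,\cdot)\rangle}{\sum_j|\sigma(j)|(1+hj)}.\tag{1}$$

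Consequently, $\mathcal E_f(M,k)$ is at least half of (1).

*Proof.* See Appendix A.2.

## 3 Interaction analysis of $f$-divergences

### 3.1 Non-polynomial divergences need order $\sqrt M$

**Main result.** Every $f$-divergence falls into one of three cases.

**Theorem 1.**

(i) If $\phi$ is a polynomial of degree $r$, then $\mathcal E_f(M,k)=0$ for $k\ge r$.

(ii) If $\phi(0)=\infty$, then $\mathcal E_f(M,k)=\infty$ for every $k<M$.

(iii) In every other case, for all $M\ge M_f$ and $k\le M/50$,
$$\mathcal E_f^{\mathcal N}(M,k)\ \ge\ c_f\exp(-C_fk^2/M).$$

*Proof.* See Appendix A.4.

In particular, there is no $f$ for which an order such as $\log M$ or $M^{1/3}$ gives vanishing error while a constant order does not.

### 3.2 Order $\sqrt M$ is sufficient

**Bounded divergences.** The largest possible value of $D_f$ is $B_f=\phi(0)+\phi'(\infty)$. When it is finite, we obtain a relative approximation of $B_f-D$. This is the nonnegative objective that Tiulpin & Blaschko maximize, with $B_f$ as the offset.

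**Theorem 2.** Suppose that $B_f<\infty$.

(i) Every instance has an objective $T$ of order $k$ such that, for all $Z$,
$$|T(Z)-D(Z)|\le C\,\frac{M}{k^2}\,\big(B_f-D(Z)\big).$$

(ii) For total variation, $\phi(x)=(1-x)_+$, we have $\mathcal E_f(M,k)\ge cM/k^2$ whenever $\sqrt M\le k\le cM$.

(iii) For the squared Hellinger distance, $\phi(x)=1-\sqrt x$, we have $\mathcal E_f(M,k)\le3e^{-ck^2/M}$.

*Proof.* See Appendix A.5.

**The case of reverse KL divergence.** This divergence is unbounded, so Theorem 2 does not apply. Its error can nevertheless be determined in both regimes.

**Theorem 3.** Let $\phi(x)=x\log x$ and $R=M/k^2$.

(i) If $R\ge3$, then
$$\tfrac12\log R-2\log\log R-C\ \le\ \mathcal E_f^{\mathcal N}(M,k)\ \le\ \mathcal E_f(M,k)\ \le\ \tfrac12\log R+1 .$$

(ii) If $M\ge C$ and $\sqrt M\le k\le M/50$, then
$$c\,e^{-Ck^2/M}\ \le\ \mathcal E_f^{\mathcal N}(M,k)\ \le\ \mathcal E_f(M,k)\ \le\ C\,e^{-ck^2/M}.$$

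(iii) If $R\ge3$, there is an instance on a finite space in which every objective $T$ of order $k$ misranks some pair of ensembles:
$$T(Z)\le T(Z')\qquad\text{although}\qquad D(Z)\ge D(Z')+\log R-4\log\log R-C .$$

*Proof.* See Appendix A.7.

The reverse KL divergence of a mixture lies between the average divergence of its members and that average minus $\log M$. A *constant* diversity term therefore has error at most $\frac12\log M$. By part (i), no penalty on pairs, or on groups of $M^{o(1)}$ members, improves this worst-case error to leading order. By part (iii), applying an increasing function to such an objective does not help either.

Table 1 collects the consequences.

| Divergence | $\phi(x)$ | Least order with error at most $\varepsilon$ |
|---|---|---|
| $\chi^2$ | $(x-1)^2$ | at most $2$ |
| Squared Hellinger | $1-\sqrt x$ | $\Theta(\sqrt{M\log(1/\varepsilon)})$ |
| Reverse KL | $x\log x$ | $\Theta(\sqrt{M\log(1/\varepsilon)})$ |
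| Total variation | $(1-x)_+$ | $\Theta(\sqrt{M/\varepsilon})$ |
| Forward KL | $-\log x$ | $M$ |

*Table 1: Required order for large $M$ and for $\varepsilon$ below an absolute constant. Entries are capped at $M$.*

## 4 A low-order objective for the reverse KL divergence

### 4.1 Objective function

Let $D_n(Z)$ be the reverse KL divergence of a sub-ensemble of $n$ members, with weights $1/n$, averaged over all such sub-ensembles. Then $D_n$ has order $n$, and $D_M=D$. Define
$$b_n(j)=\binom{M-1-j}{n-1}\Big/\binom{M-1}{n-1}.$$
This is a polynomial in $j$ of degree exactly $n-1$, with $b_n(0)=1$.

**Proposition 2.** For every instance and ensemble there are numbers $a_j\in[0,1/j]$ such that, for $1\le n\le M$,
$$D_n+\log n=D_1+\sum_{j=1}^{M-1}a_j\big(1-b_n(j)\big).$$

*Proof.* See Appendix A.6.

### 4.2 The resulting construction

Take a polynomial $Q$ of degree at most $k-1$ with $Q(0)=1$. Expand it as $Q=\sum_{n=1}^k\gamma_nb_n$, so that $\sum_n\gamma_n=1$, and set
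$$T_Q=\sum_{n=1}^k\gamma_n(D_n+\log n)-\log M+\frac12\sum_{j=1}^{M-1}\frac{Q(j)}j .$$
Since $b_M(j)=0$ for $1\le j\le M-1$, Proposition 2 gives
$$|D-T_Q|=\Big|\sum_{j=1}^{M-1}Q(j)\Big(a_j-\frac1{2j}\Big)\Big|\le\frac12\sum_{j=1}^{M-1}\frac{|Q(j)|}{j}.\tag{2}$$
Both upper bounds of Theorem 3 follow by choosing $Q$. The coefficients $\gamma_n$ depend only on $M$ and $k$, so one formula serves all posteriors and kernels.

## 5 Related work

**Pairwise objectives and mixture entropy.** Kernel herding greedily minimizes a squared maximum mean discrepancy (Chen et al., 2010), which has order 2. For the reverse KL divergence, the interacting part of the objective is the entropy of the mixture. Kolchinsky & Tracey (2017) and Lee (2026) bound this entropy through nonlinear functions of pairwise distances or overlaps. Proposition 1 also limits estimators of this kind for general kernels, since its two ensembles have identical pairwise divergences and overlaps. To our knowledge, the order needed to approximate a mixture's $f$-divergence has not been studied.

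**Approximate inclusion–exclusion.** Linial & Nisan (1990) showed that approximating the probability of a union of $M$ events requires intersections of about $\sqrt M$ of them. The dependence on the error was determined by Kahn et al. (1996) and Buhrman et al. (1999). Other symmetric Boolean functions are treated by Paturi (1992), Sherstov (2009) and de Wolf (2008). This theory is the source of the square root in our results. The equivalence between polynomial approximation and $k$-wise indistinguishability, which underlies Proposition 1, is developed by Bogdanov et al. (2016). Our setting adds real-valued kernels and arbitrary convex generators.

**Polynomial lower bounds for entropy.** For widely separated Gaussians, the mixture entropy reduces to the Shannon entropy of a list of $M$ symbols. The closest earlier result is that of Bun et al. (2018), whose polynomial method gives a $\sqrt M/\mathrm{polylog}\,M$ lower bound for the associated quantum estimation problem at constant accuracy. For uniform approximation, Theorem 3 loses no logarithmic factor, covers small and large errors, and identifies the leading constant for large errors.

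Appendix A.3 adopts their strategy of using dual measures with exponential tails. It also uses the symmetrization of Ambainis (2005), an extrapolation step in the spirit of Sherstov (2018), and independent moment-matched counts as in Wu & Yang (2016). The interpolation nodes in Appendix A.7 are adapted from Špalek (2008).

## 6 Illustrative examples

**Three members.** Let $p$ be uniform on four points, and let each kernel be uniform on two of them. Compare the supports $\{1,2\},\{1,3\},\{2,3\}$ with the supports $\{1,2\},\{1,3\},\{1,4\}$. In both ensembles, any two members share exactly one point. The reverse KL divergences are nevertheless $\log\frac43$ and $\frac12\log\frac43$.

**The logarithm in log-sum-exp.** Suppose that the posterior has widely separated Gaussian modes and that $j_y$ members sit at mode $y$. As the separation grows, the reverse KL divergence tends to $\frac1M\sum_yj_y\log j_y$ plus an objective of order 1. The accumulated repulsion of Tiulpin & Blaschko, with the self-term retained, satisfies
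$$\frac1M\sum_{m=1}^M\log\sum_{l\le m}e^{-(z_m-z_l)^2/2}\ \longrightarrow\ \frac1M\sum_y\log j_y!\,.$$
Since $j\log j-j\le\log j!\le j\log j$, the two limits are within one nat. These are the instances behind the lower bound in Theorem 3(i). On them, the log-sum-exp form has bounded error, which no objective of order $o(\sqrt M)$ achieves.

## 7 Discussion

We have shown that reproducing a non-polynomial $f$-divergence requires groups of at least about $\sqrt M$ interacting members. Groups on this scale suffice for all bounded divergences and for the reverse KL divergence.

The results have several limitations. First, they are worst-case statements. Our Gaussian instances have a number of modes proportional to $M$, and a particular posterior may be easier.

Second, the upper bounds concern expressiveness. The coefficients in Section 4 can be large and of both signs, so we do not claim an efficient or low-variance training method.

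Third, Theorems 2(ii) and 3(iii) are proved with kernels on a finite space. The constants in the exponents of Theorem 3(ii) also remain undetermined.

Finally, an objective that misranks some ensembles may still have a good minimizer on a given ground set. Bounding the quality of that minimizer is a separate problem.

## A Proofs

### A.1 Facts about polynomials

We use the following known results.

**(P1) Fejér polynomials.** For $r\ge1$, let
$$W_r(z)=\prod_{i=1}^{r-1}\Big(1-\frac{z}{M\sin^2(\pi i/r)}\Big).$$
This polynomial has degree $r-1$ and satisfies $W_r(M\sin^2\alpha)=\big(\frac{\sin r\alpha}{r\sin\alpha}\big)^2$. Hence $W_r(0)=1$, and $0\le W_r(j)\le\min\{1,M/(r^2j)\}$ for $0<j\le M$. Since $\sum_{i=1}^{r-1}\sin^{-2}(\pi i/r)=(r^2-1)/3$, we also have $|W_r(z)|\ge1-r^2|z|/(3M)$ for complex $z$.

**(P2) Approximation of OR** (Buhrman et al., 1999; de Wolf, 2008). There is $c_0>0$ such that, for all $M$ and $d$, some polynomial $Q$ of degree at most $d$ has $Q(0)=1$ and $|Q(j)|\le3e^{-c_0d^2/M}$ for $j=1,\dots,M$. This is their $O(\sqrt{M\log(1/\varepsilon)})$ degree bound, normalized at $0$.

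**(P3) Thresholds** (Paturi, 1992). There is $c_1>0$ such that, for integers $1\le t\le m/2$, any polynomial within $1/3$ of $\mathbf 1\{j<t\}$ on $\{0,\dots,m\}$ has degree at least $c_1\sqrt{tm}$.

**(P4) Growth.** A polynomial of degree $d\le m$ bounded by $1$ on $\{0,\dots,m\}$ is bounded by $Ce^{Cd^2/m}$ on $[0,m]$ (Coppersmith & Rivlin, 1992). By Bernstein's ellipse inequality, a polynomial of degree $d$ bounded by $1$ on $[0,m]$ has modulus at most $e^{2d\sqrt{|z|/m}}$ at every $z\in\mathbb C$.

**(P5) Duality.** Let $k<M$, and let $u$ and $w>0$ be functions on $\{0,\dots,M\}$. By linear programming duality,
$$\min_{\deg P\le k}\max_j\frac{|u(j)-P(j)|}{w(j)}=\sup_{\sigma\ k\text{-balanced}}\frac{\langle\sigma,u\rangle}{\langle|\sigma|,w\rangle}.$$
Rational $\sigma$ suffice, because they are dense among balanced measures.

Below, $\sigma^\pm$ are the positive and negative parts of $\sigma$, and $(j)_r=j(j-1)\cdots(j-r+1)$.

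### A.2 Proof of Proposition 1

Normalize $\sigma^+$ and $\sigma^-$ to probability measures $\mu$ and $\mu'$. They have the same first $k$ moments, and their common mean $m$ is positive.

Take $n$ cells and one extra point. Label the cells by subsets $S\subseteq[M]$, using the label $S$ on a fraction $\mu(|S|)/\binom M{|S|}$ of them. By rationality, one value of $n$ works for both $\mu$ and $\mu'$.

Put $\rho=1/(1+hm)$. Let $p$ give mass $\rho/n$ to each cell and $1-\rho$ to the extra point. Let $K_i$ give mass $hM\rho/n$ to each cell whose label contains $i$, and mass $\rho$ to the extra point. A fraction $m/M$ of the labels contain $i$, so $K_i$ has total mass $\rho hm+\rho=1$. This defines $Z$, and using $\mu'$ defines $Z'$.

On a cell labelled $S$, the ratio of the mixture to $p$ is $h|S|$. Therefore $D(Z)-D(Z')=\rho\langle\mu-\mu',\phi(h\,\cdot)\rangle$, which equals (1).

The fraction of labels containing a given set of size $r\le k$ is $\mathbb E_\mu(j)_r/(M)_r$, and it is the same for $\mu'$. By inclusion–exclusion, when $|A|\le k$ each possible intersection $S\cap A$ occurs equally often in the two labellings. This gives the required permutation.

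Finally, close the ground set under permutations of the cells, and apply a uniformly random permutation to each ensemble. This leaves $D$ unchanged. Each term $T_A$ with $|A|\le k$ has the same expectation for the two ensembles, and hence so does $T$. Its error is therefore at least half of (1). ∎

### A.3 A lemma for Gaussian kernels

**Lemma A1.** Let $\phi(0)<\infty$ and $h>0$, and let $n\le M$ be a positive integer with $n<hM$. Let $0<\delta<1$ and $\theta\delta M\ge3k+2\log M$. Suppose that $\sigma$ is $k$-balanced and that
$$\sum_j\sigma^\pm(j)\,j\,e^{\theta j}\le1-\delta$$
for both signs. Then
$$\frac n{hM}\,\big|\langle\sigma,\phi(h\,\cdot)\rangle\big|\le2\Big(1+\frac3M\Big)\mathcal E^{\mathcal N}_f(M,k).$$

*Proof.* Write $\varepsilon=\mathcal E_f^{\mathcal N}(M,k)$, which we may assume finite.

*The instance.* Let $p$ have $n$ shared Gaussian modes of mass $1/(hM)$ each, and $M$ private modes that split the remaining mass equally. Restrict member $i$ to the shared modes and the $i$th private mode. Let $j_y$ be the number of members at shared mode $y$, and let $N=\sum_yj_y$.

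Let the distances between modes tend to infinity. The density ratio stays bounded, and $\phi$ is continuous on $[0,\infty)$. By dominated convergence, $D$ tends to
$$G(\mathbf j)=\sum_{y=1}^ng(j_y),\qquad g(j)=\frac{\phi(hj)}{hM},$$
plus an affine function of $N$, which has order 1. Distance to a subspace is continuous on the finite-dimensional space of functions of these ensembles. Hence $G$ is within $\varepsilon$ of an objective of order $k$.

*Symmetrization.* That objective is a linear combination of indicators that $r\le k$ specified members occupy specified shared modes. Averaged over permutations of the members, such an indicator becomes $\prod_y(j_y)_{r_y}/(M)_r$, where $\sum_yr_y=r$. We obtain a polynomial $T(\mathbf j)$ of total degree at most $k$ with $|T-G|\le\varepsilon$ whenever $N\le M$.

The polynomial $P(j)=T(j,0,\dots,0)-(n-1)g(0)$ is within $\varepsilon$ of $g$ on $\{0,\dots,M\}$. Subtract $\sum_yP(j_y)$ from both $G$ and $T$, which does not change $\langle\sigma,g\rangle$. We may thus assume that $|g|\le\varepsilon$, and that $|T|\le(n+1)\varepsilon$ whenever $N\le M$.

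*Extrapolation.* Let $\mathbf j\in\{0,\dots,M\}^n$ have sum $N>M$, and regard it as a collection of $N$ items. Let $u(m)$ be the expected value of $T$ at the counts of a uniformly random subset of $m$ items. Under this sampling, the falling-factorial monomial with exponents $r_y$ has expectation $\prod_y(j_y)_{r_y}\,(m)_r/(N)_r$. So $u$ is a polynomial of degree at most $k$. It satisfies $u(N)=T(\mathbf j)$ and $|u|\le(n+1)\varepsilon$ on $\{0,\dots,M\}$.

Lagrange interpolation at $0,s,\dots,ks$, with $s=\lfloor M/k\rfloor\ge M/(2k)$, gives
$$|T(\mathbf j)|\le(n+1)\varepsilon\,\frac{(2N/s)^k}{k!}\le(n+1)\varepsilon\Big(\frac{4eN}M\Big)^k .$$
Since $4e<e^3$ and $\theta\ge k/M$, it follows that
$$|T(\mathbf j)-G(\mathbf j)|\le3M\varepsilon\,e^{3k+\theta(N-M)}\qquad(N>M).\tag{3}$$

*Random counts.* Let $\mu^\pm$ be the probability measures that agree with $\sigma^\pm$ on $j\ge1$ and put the remaining mass at $0$. Then $\mu^+-\mu^-=\sigma$. Draw $j_1,\dots,j_n$ independently, either all from $\mu^+$ or all from $\mu^-$. The expectation of $T$ is the same in both cases.

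From $e^{\theta j}-1\le\theta je^{\theta j}$ we get $\mathbb Ee^{\theta N}\le e^{\theta(1-\delta)M}$. By (3), in both cases
$$\mathbb E|T-G|\le\varepsilon+3M\varepsilon\,e^{3k-\theta\delta M}\le\varepsilon(1+3/M).$$
The two expectations of $G$ differ by $n\langle\sigma,g\rangle$, which proves the lemma. ∎

### A.4 Proof of Theorem 1

**Part (i).** Put $x_i=K_i/p$ and expand $\phi(\frac1M\sum_ix_i)$ into monomials. Each involves at most $r$ members and is $p$-integrable by Hölder's inequality.

**Part (ii).** On two points, take $p=(\frac12,\frac12)$ and the two kernels $p$ and $(\delta,1-\delta)$. For $k<M$, the alternating sum of an order-$k$ objective over the $2^M$ ensembles is zero. As $\delta\to0$, exactly one of the $2^M$ values of $D$ tends to infinity, and the others stay bounded. The error is therefore unbounded.

**Part (iii).** By monotonicity in $k$, we may assume that $k\ge\sqrt M$. Write $\varepsilon=\mathcal E_f^{\mathcal N}(M,k)$, assume that it is finite, and put $\theta=10k/M$.

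*Step 1: one polynomial for each scale.* Fix $h_0\in(0,1]$ and let $M\ge4/h_0$. Apply Lemma A1 with $\delta=\frac12$ and $n=\lfloor h_0M/2\rfloor\ge h_0M/4$, to measures normalized by $\sum_j|\sigma(j)|(1+j)e^{\theta j}=\frac12$. The condition on $\theta$ holds because $k\ge\log M$. By (P5), for each $h\ge h_0$ there is a polynomial $P_h$ of degree at most $k$ with
$$|\phi(hj)-P_h(j)|\le32\,\frac h{h_0}\,\varepsilon\,(1+j)e^{\theta j},\qquad j=0,\dots,M.\tag{4}$$

*Step 2: growth of $\phi$.* Take $h_0=1$ and apply the $(k+1)$th difference to (4). For fixed $M$ and $k$, this gives
$$|\phi((k+1)h)|\le2^{k+1}\max_{[0,kh]}|\phi|+O(h).$$
Iterating shows that $\phi$ has polynomial growth. Let $\nu\ge1$ be the least integer with $\phi(x)=O(x^\nu)$ at infinity. It depends only on $f$.

If the $(\nu+1)$th differences of $\phi$ vanished on every lattice $2^{-i}\mathbb N$, continuity would make $\phi$ a polynomial. We can therefore fix $h_0\le1$ and an integer $j_0\ge0$, depending only on $f$, such that
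$$\Lambda[\phi(h_0\,\cdot)]\ne0,$$
where $\Lambda$ is the $(\nu+1)$th forward difference with step $1$ at $j_0$. Put $J=j_0+\nu+1$. For smooth $u$ we have $|\Lambda u|\le\max_{[0,J]}|u^{(\nu+1)}|$.

*Step 3: a derivative bound.* Let $H$ be a polynomial of degree at most $k$ with $|H(j)|\le(1+j)e^{2\theta j}$ for integers $0\le j\le M/2$. We claim that, for large $M$,
$$\max_{[0,J]}|H^{(\nu+1)}|\le e^{C_fk^2/M}.\tag{5}$$

Take $r=\lfloor\sqrt{M/(J+1)}\rfloor$ and $W(z)=(1-z/M)^{20k}W_r(z)$. The product $HW$ has degree at most $22k\le\lfloor M/2\rfloor$. By (P1), it is bounded by $1+M/r^2\le4J+5$ at the integers in question.

Both parts of (P4), together with $1\le k/\sqrt M\le k^2/M$, now bound $HW$ by $e^{C_fk^2/M}$ on the disc $|z|\le J+1$. On this disc, (P1) gives $|W|\ge\frac23e^{-40(J+1)}$. Dividing by $W$ and applying Cauchy's estimate proves (5).

*Step 4: comparison of scales.* Put $h_i=2^ih_0$ and $H_i(u)=P_{h_i}(2u)-P_{h_{i+1}}(u)$. At an integer $0\le j\le M/2$, both terms approximate $\phi(h_{i+1}j)$. Hence (4) gives
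$$|H_i(j)|\le128\cdot2^i\varepsilon(1+j)e^{2\theta j}.$$
We have the telescoping identity
$$P_{h_0}(u)=\sum_{i=0}^{m-1}H_i(2^{-i-1}u)+P_{h_m}(2^{-m}u).$$

For fixed $M$ and $k$, (4) shows that the coefficients of $P_{h_m}$ are $O(2^{m\nu})$. So $\Lambda$ of the last term is $O(2^{-m})$. Letting $m\to\infty$ and using (5),
$$|\Lambda P_{h_0}|\le128\,\varepsilon\,e^{C_fk^2/M}\sum_{i\ge0}2^i\,2^{-(i+1)(\nu+1)} .$$
The series converges because $\nu\ge1$. Finally, (4) gives $|\Lambda[\phi(h_0\,\cdot)]-\Lambda P_{h_0}|\le C_f\varepsilon$. The positive constant $|\Lambda[\phi(h_0\,\cdot)]|$ is therefore at most $C_f\,\varepsilon\,e^{C_fk^2/M}$. ∎

### A.5 Proof of Theorem 2

At each point of the space, write $x_i=K_i/p$ and $\bar x=\frac1M\sum_ix_i$. Let $Q$ be given by (P2) with $d=k$, and let $\eta=3e^{-c_0k^2/M}$.

For $s>0$, let $J_s$ be a sum of independent Bernoulli variables with means $1-e^{-sx_i/M}$, and put $U_s=\mathbb E[1-Q(J_s)]$. Since $\Pr(J_s\ge1)=1-e^{-s\bar x}$,
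$$\big|U_s-(1-e^{-s\bar x})\big|\le\eta\,(1-e^{-s\bar x}).\tag{6}$$
Expand $1-Q$ in the basis $\binom jr$, $1\le r\le k$. This writes $U_s$ as a fixed linear combination of the products
$$\prod_{i\in A}(1-e^{-sx_i/M}),\qquad1\le|A|\le k.$$
Each product is at most $\min\{1,sx_i\}$ for any $i\in A$. This bound makes the integrals below converge term by term, so they define objectives of order $k$.

**Part (i).** The function $\chi(v)=\min\{-\log(1-v),1\}/v$ extends to a Lipschitz function on $[0,1]$. By Jackson's theorem, for every $d\ge1$ there is a polynomial $P$ of degree at most $d$ within $C/d$ of $\chi$. For $u\ge0$ and $v=1-e^{-u}\le\min\{u,1\}$, this gives
$$\big|vP(v)-\min\{u,1\}\big|\le\frac Cd\min\{u,1\}.$$

As a polynomial in $e^{-u}$, the expression $vP(v)$ is bounded by $C$ on $[0,1]$ and vanishes at $1$. By (P4) and Cauchy's estimate,
$$vP(v)=\sum_{r=1}^{d+1}\beta_r(1-e^{-ru}),\qquad|\beta_r|\le Ce^{2d}.$$

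Take $u=\bar x/t$. By (6) and the inequality $1-e^{-ru}\le r\min\{u,1\}$, the function $t\sum_r\beta_rU_{r/t}$ approximates $\min\{\bar x,t\}$ with relative error at most
$$C/d+C\eta\,d^2e^{2d}.$$
For $d=\lfloor c_0k^2/(3M)\rfloor$ this is $O(M/k^2)$. If this choice gives $d=0$, the claim holds with $T=B_f$.

The function $g(x)=\phi(0)+\phi'(\infty)x-\phi(x)$ is concave, with $g(0)=0$ and $g'(\infty)=0$. Hence $g(x)=\int\min\{x,t\}\,\phi''(dt)$ for the positive measure $\phi''$. Also $\int g(\bar x)\,p=B_f-D(Z)$. Integrating the approximation against $\phi''(dt)$ and $p$ proves the claim.

**Part (ii).** Write $\varepsilon=\mathcal E_f(M,k)$. Let $t$ be the least integer with $c_1\sqrt{t(M-1)}>2k$. In the stated range, $t\le Ck^2/M$ and $t\le(M-1)/2$.

Proposition 1 with $h=1/t$, combined with (P5), gives a polynomial $P$ of degree at most $k$ with
$$|(t-j)_+-P(j)|\le\varepsilon(t+j),\qquad j=0,\dots,M.$$
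Thus $U(j)=P(j)-P(j+1)$ is within $\varepsilon(3t+2j)$ of $\mathbf 1\{j<t\}$ for $j\le M-1$.

Take $r=\lfloor\sqrt{M/(2t)}\rfloor$. By (P1), $W_r(j)\ge\frac56$ for $j\le t$, and $jW_r(j)\le8t$ for all $j\le M$. So $UW_r$ is within $\frac16+19t\varepsilon$ of $\mathbf 1\{j<t\}$ on $\{0,\dots,M-1\}$. Its degree is at most $2k$. By (P3), $19t\varepsilon>\frac16$, and hence $\varepsilon\ge cM/k^2$.

**Part (iii).** Integrate (6) using
$$\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sx})s^{-3/2}\,ds,$$
and then integrate against $p$. The error is at most $\eta\int\sqrt{\bar x}\,p\le\eta$. ∎

### A.6 Proof of Proposition 2

For $B\subseteq[M]$, write $K_B=\sum_{l\in B}K_l$. If $|A|=n$, then
$$\mathrm{KL}\Big(\frac{K_A}n\Big\|p\Big)+\log n=\frac1n\sum_{i\in A}\Big[\mathrm{KL}(K_i\|p)+\int K_i\log\Big(1+\frac{K_{A\setminus i}}{K_i}\Big)\Big].$$
Averaging over $A$ gives
$$D_n+\log n-D_1=\frac1M\int\sum_{i=1}^M\mathbb E_B\Big[K_i\log\Big(1+\frac{K_B}{K_i}\Big)\Big],\tag{7}$$
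where $B$ is a uniformly random subset of $[M]\setminus\{i\}$ of size $n-1$.

Fix a point of the space. Let $\xi_1,\dots,\xi_M$ be independent exponential clocks whose rates are the values $K_1,\dots,K_M$ at that point. A clock of rate zero equals $\infty$. Let $\tau_1\le\dots\le\tau_M$ be the ordered times. Frullani's integral gives
$$K_i\log\Big(1+\frac{K_B}{K_i}\Big)=\int_0^\infty K_ie^{-sK_i}(1-e^{-sK_B})\frac{ds}s=\mathbb E\Big[\frac{\mathbf 1\{\min_{l\in B}\xi_l<\xi_i\}}{\xi_i}\Big].$$

If exactly $j$ clocks ring before clock $i$, the random set $B$ contains one of them with probability $1-b_n(j)$. The integrand in (7) therefore equals
$$\sum_{j=1}^{M-1}\big(1-b_n(j)\big)\,\mathbb E[1/\tau_{j+1}].$$
Set $a_j=\frac1M\int\mathbb E[1/\tau_{j+1}]\ge0$.

To bound $a_j$, realize each $\xi_i$ as the first point of a Poisson process of rate $K_i$. Then $\tau_{j+1}$ is no smaller than the $(j+1)$th point of the superposed process. That point has a Gamma law with shape $j+1$ and rate $K_{[M]}$, so its reciprocal has mean $K_{[M]}/j$. Since $\int K_{[M]}=M$, we conclude that $a_j\le1/j$. ∎

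### A.7 Proof of Theorem 3

**Upper bounds.** For part (i), take $Q=W_k$ in (2). By (P1), the error is at most
$$\frac12\sum_{j\ge1}\min\Big\{\frac1j,\frac R{j^2}\Big\}\le\frac12(\log R+2).$$

For part (ii), take $Q=W_{\lceil k/2\rceil}Q'$, where $Q'$ is given by (P2) with $d=\lfloor k/2\rfloor$. Then $\deg Q\le k-1$ and $|Q(j)|\le\frac{12}je^{-c_0\lfloor k/2\rfloor^2/M}$. Substituting in (2) gives the bound.

**Lower bound in part (ii).** This is Theorem 1(iii).

**Lower bound in part (i).** We may assume that $\ell=\log R$ exceeds a large constant. Put
$$a=\lceil\ell\rceil,\qquad L=\lfloor R/\ell^4\rfloor,\qquad\delta=1/\ell,\qquad\theta=\frac1{2akL}.$$

Consider the $k+1$ nodes $S=\{1\}\cup\{ai^2:1\le i\le k\}$ and their Lagrange weights
$$\psi(s)=\prod_{s'\in S\setminus\{s\}}\frac{s'}{s'-s}.$$
They satisfy $\sum_s\psi(s)P(s)=P(0)$ for every polynomial $P$ of degree at most $k$. Direct computation gives
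$$\psi(1)=\prod_{i=1}^k\Big(1-\frac1{ai^2}\Big)^{-1},\qquad|\psi(ai^2)|=\frac2{ai^2-1}\cdot\frac{(k!)^2}{(k-i)!\,(k+i)!}.$$
The last ratio equals $\prod_{l=1}^i\big(1-\frac i{k+l}\big)$, which is at most $e^{-i^2/(2k)}$. Therefore
$$\beta:=\sum_{s\in S}|\psi(s)|\,e^{s/(2ak)}=1+O(1/\ell).$$

Writing $\mathbf e_j$ for the unit mass at $j$, define
$$\sigma=\sum_{s\in S}\psi(s)\Big(\frac{\mathbf e_{Ls}-\mathbf e_0}{Ls}-\frac{\mathbf e_s-\mathbf e_0}s\Big).$$
This measure is supported on $\{0,\dots,M\}$, since $Lak^2\le M$. It has three properties.

- It is $k$-balanced. Indeed, for $\deg P\le k$, the function $\tilde P(j)=(P(j)-P(0))/j$ is a polynomial, and $\langle\sigma,P\rangle=\tilde P(0)-\tilde P(0)=0$.
- It satisfies $\sum_j\sigma(j)\,j\log j=\sum_s\psi(s)\log L=\log L$. Hence $\langle\sigma,\phi(h\,\cdot)\rangle=h\log L$ for every $h>0$.
- Each node contributes one positive and one negative atom away from $0$. Hence $\sum_j\sigma^\pm(j)\,je^{\theta j}\le\beta$ for both signs.

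Moreover, $\theta\delta M\ge k\ell^2/4\ge3k+2\log M$, because $\log M=\ell+2\log k$. Apply Lemma A1 to $(1-\delta)\sigma/\beta$, with $h=2$ and $n=M$. It yields
$$\mathcal E_f^{\mathcal N}(M,k)\ge\frac{(1-\delta)\log L}{2\beta(1+3/M)}=\frac\ell2-2\log\ell-O(1).$$

**Part (iii).** Apply Proposition 1 to the same rational measure $\sigma$. As $h\to\infty$, the gap (1) tends to
$$\frac{2\log L}{\sum_j|\sigma(j)|\,j}\ge\frac{\log L}\beta=\ell-4\log\ell-O(1).$$
Fix $h$ large enough that the gap is within $1$ of this limit.

By Appendix A.2, any objective $T$ of order $k$ has the same average over the permuted copies of $Z$ as over those of $Z'$. Some copy of $Z$ therefore has a value of $T$ no larger than that of some copy of $Z'$. Permutations preserve $D$, so this pair is misranked by the full gap. ∎
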